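# A SHORT PROOF OF THE $8n$ ITERATION BOUND FOR ROOS'S FULL-NEWTON STEP INFEASIBLE INTERIOR-POINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2015 Roos analyzed an infeasible interior-point method for linear optimization that takes one full Newton step per iteration. He showed that if the starting point dominates a primal-dual optimal pair, then $8n\log(M/\varepsilon)$ iterations yield an $O(\varepsilon)$-solution, where $M$ is the largest of the initial duality gap and residual norms. We give a short, self-contained proof of this theorem, for the same algorithm and with the same constant. The idea is to bound separately the total amount by which the complementarity products exceed their target and the total amount by which they fall short of it.

**Keywords:** linear optimization, infeasible interior-point method, full Newton step, proximity measure, polynomial complexity

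## 1. Introduction

An infeasible interior-point method (IIPM) starts from positive vectors that need not satisfy the constraints, and reduces the residuals together with the duality gap. If it takes full Newton steps, no line search keeps the iterates positive and near the central path. The analysis must show that this happens by itself.

Roos introduced such a method in [9], with up to three centering steps after each feasibility step. In [10] he proved that the centering steps can be omitted when the barrier update parameter is $\theta=1/(8n)$. His proof rests on an extremal inequality [10, Lemma A.1], which he establishes with Lagrange multipliers and a case analysis. He then bounds the Newton step through the intersection point of two affine spaces. Finally he reduces a nonlinear inequality to the case $n=2$ and evaluates it numerically.

The later analyses known to us either reuse these tools or concern other algorithms. Lešaja and Ozen [6] base their extension to monotone linear complementarity problems on the extremal inequality. Kheirfam [3] uses a triangle inequality instead and quotes the step estimates of [10]; for a different search direction he obtains $\theta=1/(22n)$, $n\ge4$. Lee and Yun [5] treat a large class of directions, but with centering steps.

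In this paper we leave the algorithm of [10] unchanged and replace its proximity measure by two one-sided sums, the *excess* and the *deficit* of the complementarity products. The reason is that the errors made in an iteration have known signs. The update of the barrier parameter can only raise the scaled products, while the term that carries the infeasibility can only lower them. Each error is therefore charged to one sum only. No extremal problem arises, and the induction closes by hand arithmetic, for all $n\ge1$ at once.

This choice of invariant is our contribution. The other ingredients are known, and we prove them where they are used. The two orthogonality relations in Section 3.2 belong to the classical theory of IIPMs [4, 8, 13], [12, Chapter 6]; see also [10, Sections 3.3–3.4] and [5, Lemma 4.6]. Writing the product of the scaled directions as a difference of squares is a standard device [2, 11], and [3] uses it to bound the smallest product after an infeasible step. One-sided measures of centrality occur in the wide-neighborhood method of Ai and Zhang [1] and in later IIPMs with step-size selection, such as [7].

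We consider the linear optimization problem and its dual,

$$(P)\quad \min\{c^Tx : Ax=b,\ x\ge0\},\qquad\qquad (D)\quad \max\{b^Ty : A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbf R^{m\times n}$ has rank $m$. The all-one vector is $e$, and $\|\cdot\|$ is the 2-norm. Products, quotients, powers and inequalities of vectors are componentwise. Throughout we make the assumption of [10, Theorem 3.7]: both problems are feasible, and $\zeta>0$ satisfies $\|x^*+s^*\|_\infty\le\zeta$ for some optimal solutions $x^*$ and $(y^*,s^*)$. Thus

$$x^*\ge0,\qquad s^*\ge0,\qquad x^*s^*=0,\qquad x^*+s^*\le\zeta e. \tag{1.1}$$

Section 2 describes the algorithm and the two proximity measures. Section 3 proves three lemmas and deduces the iteration bound, Theorem 3.4. Section 4 compares the argument with that of [10].

## 2. The full-Newton step IIPM

A triple $(x,y,s)$ with $x,s\ge0$ is an *$\varepsilon$-solution* if $x^Ts$, $\|b-Ax\|$ and $\|c-A^Ty-s\|$ are all at most $\varepsilon$.

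### 2.1. The perturbed constraints

The starting point is $(\zeta e,0,\zeta e)$, with residuals $r_b^0=b-\zeta Ae$ and $r_c^0=c-\zeta e$. Each iterate comes with a parameter $\nu\in(0,1]$ such that

$$b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0. \tag{2.1}$$

The barrier parameter is always $\mu=\nu\zeta^2$.

### 2.2. The algorithm

Let $0<\theta<1$. For $x,s>0$ the search direction is defined by

$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0, \tag{2.2}$$

$$s\Delta x+x\Delta s=\mu e-xs. \tag{2.3}$$

This square system is nonsingular. Indeed, a solution of the homogeneous system has $0=\Delta x^T\Delta s=-\sum_i(s_i/x_i)\Delta x_i^2$, so $\Delta x=\Delta s=0$, and then $\Delta y=0$ by the rank assumption.

> **Algorithm** (Roos [10]). Start with $(x,y,s)=(\zeta e,0,\zeta e)$, $\nu=1$ and $\mu=\zeta^2$.
>
> While $\max\{n\mu,\ \|b-Ax\|,\ \|c-A^Ty-s\|\}\ge\varepsilon$:
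>
> 1. add the solution $(\Delta x,\Delta y,\Delta s)$ of (2.2)–(2.3) to $(x,y,s)$;
> 2. multiply $\mu$ and $\nu$ by $1-\theta$.

(The initial value $\mu=\zeta^2$ is the one used in the analysis of [10], see (3.7) there; Figure 2.1 of that paper prints $n\zeta^2$.)

A superscript $+$ marks values after an iteration. By (2.2), the triple $(x^+,y^+,s^+)$ satisfies (2.1) with $\nu^+=(1-\theta)\nu$.

### 2.3. Excess and deficit

For $x,s>0$ put $v=\sqrt{xs/\mu}$, and define

$$\operatorname{exc}(v)=\sum_{i=1}^n\max\{v_i^2-1,\,0\},\qquad \operatorname{def}(v)=\sum_{i=1}^n\max\{1-v_i^2,\,0\}.$$

At the starting point $v=e$, so both sums vanish.

## 3. Analysis of the algorithm

Let $(x,y,s)$ satisfy (2.1), with $x,s>0$. We use the scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. Since $xs=\mu v^2$, equation (2.3) gives

$$d_x+d_s=v^{-1}-v,\qquad x^+s^+=\mu e+\Delta x\Delta s=\mu(e+d_xd_s).$$

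Using $4d_xd_s=(d_x+d_s)^2-(d_x-d_s)^2$, we obtain

$$\frac{x^+s^+}{\mu}=e+\tfrac14(v^{-1}-v)^2-\tfrac14(d_x-d_s)^2. \tag{3.1}$$

### 3.1. Upper bounds for the new excess and deficit

**LEMMA 3.1.** *If $\|d_x-d_s\|<2$, then $x^+,s^+>0$ and*

$$\operatorname{def}(v^+)\le\tfrac14\|d_x-d_s\|^2,\qquad \operatorname{exc}(v^+)\le\frac{n\theta+\frac14\|v^{-1}-v\|^2}{1-\theta}.$$

*Proof.* By (3.1) we have $x^+s^+>0$, so $x_i^+$ and $s_i^+$ are nonzero and have the same sign. This sign is positive, because (2.3) gives $sx^++xs^+=xs+\mu e>0$.

The left-hand side of (3.1) equals $(1-\theta)(v^+)^2$, which is at most $(v^+)^2$. Dropping one square at a time from (3.1) therefore yields

$$e-(v^+)^2\le\tfrac14(d_x-d_s)^2,\qquad (v^+)^2-e\le\frac{\theta e+\frac14(v^{-1}-v)^2}{1-\theta}.$$

The right-hand sides are nonnegative, so they also bound the positive parts of the left-hand sides. Summing over the coordinates proves the lemma. $\square$

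### 3.2. Upper bound for $\|d_x-d_s\|$

**LEMMA 3.2.** *We have*

$$\|d_x-d_s\|\le\|v^{-1}-v\|+\frac{2\theta\,(n+\|v\|^2)}{\min(v)}.$$

*Proof.* We use twice that the null space and the row space of $A$ are orthogonal, first for the iterate and then for the step.

The triple $(\bar x,\bar y,\bar s)=(1-\nu)(x^*,y^*,s^*)+\nu(\zeta e,0,\zeta e)$ satisfies (2.1), as does $(x,y,s)$. Hence $(x-\bar x)^T(s-\bar s)=0$. By (1.1) we have $\bar x,\bar s\ge\nu\zeta e$ and

$$\bar x\bar s=\nu(1-\nu)\zeta(x^*+s^*)+\nu^2\zeta^2e\le\nu\zeta^2e=\mu e.$$

It follows that

$$\nu\zeta\,e^T(x+s)\le\bar s^Tx+\bar x^Ts=\bar x^T\bar s+x^Ts\le\mu\,(n+\|v\|^2). \tag{3.2}$$

Next, substituting $b=Ax^*$ and $c=A^Ty^*+s^*$ in (2.2) gives

$$A\bigl(\Delta x+\theta\nu(\zeta e-x^*)\bigr)=0,\qquad \Delta s+\theta\nu(\zeta e-s^*)=A^T(\theta\nu y^*-\Delta y).$$

Put $g_x=\theta\nu(\zeta e-x^*)v/x$ and $g_s=\theta\nu(\zeta e-s^*)v/s$. Both vectors are nonnegative by (1.1). Since $(v/x)(v/s)=e/\mu$, the last display shows that $d_x+g_x$ and $d_s+g_s$ are orthogonal. Their difference and their sum thus have the same norm, and the triangle inequality gives

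$$\|d_x-d_s\|\le\|d_x+d_s\|+\|g_x+g_s\|+\|g_x-g_s\|\le\|v^{-1}-v\|+2e^T(g_x+g_s).$$

Finally,

$$g_x+g_s\le\theta\nu\zeta\Bigl(\frac vx+\frac vs\Bigr)=\frac{\theta\nu\zeta\,(x+s)}{\mu v},$$

so (3.2) yields $e^T(g_x+g_s)\le\theta(n+\|v\|^2)/\min(v)$. $\square$

### 3.3. Values for $\theta$ and the thresholds

From now on $\theta=1/(8n)$. The property that we maintain is

$$x>0,\qquad s>0,\qquad \operatorname{exc}(v)\le\tfrac15,\qquad \operatorname{def}(v)\le\tfrac14. \tag{3.3}$$

**LEMMA 3.3.** *If (3.3) holds before an iteration, then it holds after it.*

*Proof.* The deficit bound gives $\min(v)^2\ge\frac34$, and the excess bound gives $\|v\|^2\le n+\frac15\le\frac65n$. Separating the indices with $v_i\ge1$ from the others, we also get

$$\|v^{-1}-v\|^2=\sum_{i=1}^n\frac{(v_i^2-1)^2}{v_i^2}\le\operatorname{exc}(v)^2+\tfrac43\operatorname{def}(v)^2\le\tfrac1{25}+\tfrac1{12}<\tfrac18.$$

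Hence, by Lemma 3.2,

$$\|d_x-d_s\|\le\frac1{\sqrt8}+\frac{11}{20}\cdot\frac2{\sqrt3}<0.36+0.64=1.$$

Lemma 3.1 now gives $x^+,s^+>0$, $\operatorname{def}(v^+)\le\frac14$ and $\operatorname{exc}(v^+)\le\frac87\left(\frac18+\frac1{32}\right)=\frac5{28}<\frac15$. $\square$

### 3.4. Complexity analysis

We arrive at [10, Theorem 3.7], with an explicit constant in place of $O(\varepsilon)$. Put

$$M=\max\{n\zeta^2,\ \|r_b^0\|,\ \|r_c^0\|\}.$$

We may assume $0<\varepsilon\le M$, since for $\varepsilon>M$ the algorithm stops at once with an $\varepsilon$-solution.

**THEOREM 3.4.** *Suppose that (P) and (D) are feasible, and that $\zeta>0$ satisfies $\|x^*+s^*\|_\infty\le\zeta$ for some optimal solutions $x^*$ and $(y^*,s^*)$. Then the algorithm with $\theta=1/(8n)$ is well defined, and it reaches a $2\varepsilon$-solution of (P) and (D) within*

$$8n\log\frac{\max\{n\zeta^2,\ \|r_b^0\|,\ \|r_c^0\|\}}{\varepsilon}$$

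*iterations. It stops at most one iteration beyond this bound, with a $\frac65\varepsilon$-solution.*

*Proof.* The starting point satisfies (3.3), so by Lemma 3.3 every iterate does. In particular, every step is defined.

After $k$ iterations $\nu=(1-\theta)^k$, and by (2.1) the quantity in the stopping test equals $\nu M$. Since $x^Ts=\mu\|v\|^2\le\frac65n\mu$, the iterate is a $\frac65\nu M$-solution.

Let $K=\lfloor8n\log(M/\varepsilon)\rfloor$. Then $(1-\theta)^{K+1}M\le\exp(-\theta(K+1))M<\varepsilon$. So the algorithm stops after at most $K+1$ iterations, with a $\frac65\varepsilon$-solution. If it needs all $K+1$ of them, then after $K$ iterations we already have $\nu M<\varepsilon/(1-\theta)\le\frac87\varepsilon$. That iterate is a $2\varepsilon$-solution, because $\frac65\cdot\frac87<2$. $\square$

## 4. Concluding remarks

The analysis consists of identity (3.1), two orthogonality relations and the arithmetic in Lemma 3.3. It does not use the existence of central paths for the perturbed problems, and positivity of the iterates needs no continuity argument. It includes the case $n=1$, which the analysis in [10] leaves out. It also recovers the proximity of the iterates found there: the proof of Lemma 3.3 shows that Roos's measure $\delta(v)=\frac12\|v^{-1}-v\|$ stays below $1/\sqrt{32}<\frac15$ throughout the run.

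One can also shorten the proof in [10] while keeping its structure. Its Lemma A.1 bounds a sum $\sum_i\xi(t_i)$, with $\xi$ convex, at a point $t$ of a 1-norm ball. The bound follows because a convex function on such a ball is largest at a vertex. This observation removes the Lagrange multipliers, but it leaves the nonlinear inequality of [10, Section 3.5] to be verified for every $n$, with $\xi$ itself depending on $n$ through $\theta$. Separating excess from deficit removes both the lemma and that verification.
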